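# Averaging Does Not Make Q-Learning Minimax Optimal: Tight Gap-Dependent Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The last iterate of $Q$-learning misses the minimax sample complexity by a factor of the horizon $H=1/(1-\gamma)$. Its Polyak–Ruppert average, however, is asymptotically efficient when the optimal policy is unique. We show that averaging does not remove this factor. More precisely, on problems with action gap at least $\Delta$, synchronous $Q$-learning has sample complexity
$$\tilde\Theta\left(\frac{H^3}{\epsilon^2}+\min\left\{\frac{H^4}{\epsilon^2},\frac{H^3}{\epsilon\Delta}\right\}\right)$$
per state-action pair, with or without averaging. The lower bound holds for every deterministic step size schedule and every entrywise function of the trajectory, including Richardson–Romberg extrapolation. For the tail average, we prove a high-probability bound made of the instance-optimal leading term and a remainder that matches our lower bound up to logarithms.

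## 1 Introduction

$Q$-learning [1] is the basic model-free method for estimating the optimal action-value function $Q^*$ of a Markov decision process (MDP). In its synchronous form, round $t$ draws a reward $R_t(s,a)$ and a next state $S_t(s,a)$ for every state-action pair, and sets
$$Q_t(s,a)=(1-\alpha_t)Q_{t-1}(s,a)+\alpha_t\Big(R_t(s,a)+\gamma\max_{a'}Q_{t-1}(S_t(s,a),a')\Big).\tag{1}$$
Let $H=1/(1-\gamma)$. Estimating $Q^*$ to entrywise accuracy $\epsilon$ takes $\tilde\Theta(H^3/\epsilon^2)$ rounds in the minimax sense [2]. The last iterate of (1) takes $\tilde\Theta(H^4/\epsilon^2)$ rounds [3].

The usual remedy for an inefficient stochastic approximation scheme is *Polyak–Ruppert averaging* [4, 5], for example in the tail form
$$\bar Q_T=\frac2T\sum_{t=T/2+1}^{T}Q_t.\tag{2}$$
When the optimal policy is unique, averaged $Q$-learning has the optimal asymptotic covariance, and the leading term of its error is at most of order $\sqrt{H^3/T}$ up to logarithms [6]. The known remainder terms blow up as two actions approach a tie. To our knowledge, it has remained open whether this reflects the analysis or the algorithm. Is averaged $Q$-learning minimax optimal, and if not, how large must the action gap be?

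### 1.1 Our Contributions

We answer both questions. On MDPs with action gap at least $\Delta$, the cost of the maximum in (1) after $T$ rounds is
$$\beta(T,\Delta):=\min\left\{\frac{H^2}{\sqrt T},\ \frac{H^3}{T\Delta}\right\}.$$

First, we construct two MDPs whose optimal values at one entry differ by order $\min\{1,\beta(T,\Delta)\}$, although $Q$-learning produces *the same trajectory* at that entry on both, with high probability. No averaging or extrapolation of that trajectory can be accurate on both.

Second, we prove that the unaveraged iterates have error $\tilde O(\sqrt{H^3/T}+\beta(T,\Delta))$, with a step size that does not depend on $\Delta$. The gap may be far smaller than the error, so the greedy policy need not stabilize and linearization is unavailable. We use an optimal stopping argument instead.

Third, we show that the average (2) replaces $\sqrt{H^3/T}$ by the instance-optimal term. Together, these bounds show that $Q$-learning, averaged or not, is minimax optimal precisely when $\Delta\gtrsim\epsilon$, up to logarithms.

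## 2 Related Work

**Finite-Sample Guarantees for Q-Learning.** Finite-time bounds for (1) appear in [7, 8, 9], among others. The closest work is that of Li, Cai, Chen, Wei and Chi [3]. They prove the gap-free upper bound $\tilde O(H^2/\sqrt T)$ and a mean-square lower bound for the last iterate that matches it up to logarithms. Our construction builds on their example of tied actions with self-loops. Their lower bound does not address functions of the whole trajectory or the dependence on the gap. Model-based methods [2] and variance-reduced methods [10, 11] attain the minimax rate by changing the algorithm.

**Averaging and Extrapolation.** Li, Yang, Liang, Zhang and Jordan [6] prove efficiency and finite-sample bounds for averaged $Q$-learning under a Lipschitz condition implied by a positive gap. Their leading term matches the local lower bound of [12]. Khodadadian and Zubeldia [13] convert uniform bounds on unaveraged iterates into high-probability bounds on the average, and apply this to $Q$-learning with a unique greedy policy. We use their technique in Theorem 4.4. Gaussian approximations for the average are developed in [14, 15]. Richardson–Romberg extrapolation is studied in [16], and for nonsmooth operators in [17].

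**Overestimation.** That maximizing over noisy values creates upward bias is classical [18, 19]. With ties and a constant step size $\alpha$, the stationary bias can be of order $\sqrt\alpha$ [17]. Salgia and Chi [20] use this bias to prove lower bounds for averaging across federated agents. A bias bound alone leaves open that the bias could be estimated and subtracted. Our indistinguishability result rules this out for entrywise methods.

## 3 Q-Learning and Entrywise Estimators

**The model.** We consider a finite MDP with $d$ state-action pairs, transition kernel $P$, discount factor $\gamma\in[1/2,1)$, and possibly random rewards in $[0,1]$. Action sets may depend on the state. Samples are independent across rounds and pairs. The step sizes $\alpha_t\in[0,1]$ are deterministic, and $Q_0$ is a constant in $[0,H]$.

We write $V_t(s)=\max_aQ_t(s,a)$ and $V^*(s)=\max_aQ^*(s,a)$, and we fix a deterministic optimal policy $\pi^*$. The MDP has *gap at least* $\Delta\in[0,1]$ if
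$$Q^*(s,a)\le V^*(s)-\Delta\qquad\text{whenever }a\ne\pi^*(s).$$
Every MDP has gap at least $0$, and we read $1/0$ as $\infty$. Throughout, $\|\cdot\|$ is the sup norm, and $c,C$ are positive universal constants that may change between statements.

**Entrywise estimators.** Run (1) for at most $T$ rounds with each of $J$ step size schedules, on shared or separate samples. An estimator $\hat Q$ is *entrywise* if each $\hat Q(s,a)$ is a measurable function of the $J$ trajectories of the entry $(s,a)$. The schedules and the functions may depend on $\gamma,T,\Delta$ and the state-action space. This class contains the last iterate, all weighted averages, medians, and extrapolation of any order with weights of any size or sign.

## 4 Main Results

We begin with the lower bound.

**Theorem 4.1.** *Let $H\ge C$, $T\ge H^3$, $0\le\Delta\le c\sqrt{H^3/T}$, and let $m\ge1$ be an integer. There are two MDPs with $4m+5$ state-action pairs and gap at least $\Delta$, which differ only in the deterministic reward of one pair $(z,0)$, such that the following hold.*

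**(i)** *At another pair $o$, their optimal values differ by at least $c\min\{1,\beta(T,\Delta)\}$.*

**(ii)** *Fix any step sizes, and run (1) on both MDPs with the same randomness. With probability at least $1-Te^{-cm}$, the two runs agree at all times $t\le T$ in every entry except $(z,0)$.*

See Appendix A.1 for the proof.

The intuition is as follows. Convergence requires $\sum_t\alpha_t\gtrsim H$, so typical steps are at least of order $H/T$. Consider a two-action loop that is left after about $N$ visits, toward states whose values differ by $H$. Its action values fluctuate by about $\sqrt{H^3/(NT)}$. If this exceeds $\Delta$, each visit adds about $\Delta$ of overestimation. Taking $N\approx H^3/(T\Delta^2)$ gives a total of $H^3/(T\Delta)$.

We then let several such loops compete with an action that is truly better. Its value never exceeds the largest of theirs, so it never propagates upstream.

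**Corollary 4.2.** *Take $m=\lceil c^{-1}\log(4JT)\rceil$ in Theorem 4.1. On one of the two MDPs, any given entrywise estimator satisfies*
$$\mathbb P\Big(\|\hat Q-Q^*\|\ge\tfrac c2\min\{1,\beta(T,\Delta)\}\Big)\ge\tfrac38 .$$

Indeed, by a union bound over the $J$ runs, $\hat Q(o)$ is the same on both MDPs with probability at least $3/4$. On that event it misses one of the two targets by at least half their distance.

**Remark.** Theorem 4.1 also holds if step $t$ averages the targets of $n_t$ fresh rounds, where the $n_t$ are deterministic and $\sum_tn_t\le T$. With $\alpha_t=1$, this covers phased $Q$-learning [21]. The changes are listed at the end of Appendix A.1.

### 4.1 Tightness of the Lower Bound

Fix $\delta\in(0,1)$ and let $L=\log(dT/\delta)$. Our upper bounds use the following setting.

**Assumption 1.** $T$ is a multiple of $6$, $T\ge CH^3L^3$ for a sufficiently large $C$, and $\alpha_t=\alpha:=24H\log(T)/T$ for all $t$.

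This step size depends on neither $\Delta$ nor $\delta$.

**Theorem 4.3.** *Suppose that Assumption 1 holds and the gap is at least $\Delta$. With probability at least $1-\delta$, for all $T/3\le t\le T$,*
$$\|Q_t-Q^*\|\le C\min\left\{\sqrt{\frac{H^3L^3}{T}}+\frac{H^3L^3}{T\Delta},\ \frac{H^2L}{\sqrt T}\right\}.$$

See Appendix A.2 for the proof.

The second expression is the bound of [3], up to logarithms, which we rederive as a preliminary step. The first is the new one. It comes from charging $\Delta$ for each deviation from $\pi^*$ and bounding the noise that can be collected between two deviations.

### 4.2 The Leading Term of the Average

Averaging does help on individual instances. Let $A=I-\gamma P^*$, where $P^*$ is the transition matrix on state-action pairs under $\pi^*$. Define
$$\xi^*_t(s,a)=R_t(s,a)+\gamma V^*(S_t(s,a))-Q^*(s,a),\qquad \nu^2=\max_{s,a}\operatorname{Var}\big((A^{-1}\xi^*_1)(s,a)\big).$$
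When $\pi^*$ is unique, $\nu/\sqrt T$ is the local minimax rate up to logarithms [12]. Lemma B.3 shows that $\nu^2\le H^3$.

**Theorem 4.4.** *Under the hypotheses of Theorem 4.3, with probability at least $1-2\delta$,*
$$\|\bar Q_T-Q^*\|\le C\nu\sqrt{\frac{\log(4d/\delta)}{T}}+C\min\left\{\frac{H^3L^3}{T\Delta},\ \frac{H^2L}{\sqrt T}\right\}.$$

See Appendix A.3 for the proof.

By Corollary 4.2, the remainder cannot be improved beyond logarithms in the range where it is at most $1$ and dominates $\sqrt{H^3/T}$.

## 5 Application to Sample Complexity

Consider all MDPs with discount factor $\gamma$, at most $d$ pairs, and gap at least $\Delta$. Let $T^*$ be the least $T$ for which some single-run entrywise estimator has error at most $\epsilon$ with probability at least $3/4$ on each of them. Put
$$\mathcal T=\frac{H^3}{\epsilon^2}+\min\left\{\frac{H^4}{\epsilon^2},\ \frac{H^3}{\epsilon\Delta}\right\}.$$

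**Theorem 5.1.** *If $H\ge C$, $0<\epsilon\le c$ and $d\ge C\log(H/\epsilon)$, then for every $\Delta\in[0,1]$,*
$$c\,\mathcal T\le T^*\le C\,\mathcal T\log^3(dH/\epsilon).$$
*Both $Q_T$ and $\bar Q_T$ attain the upper bound.*

See Appendix A.4 for the proof.

Up to logarithms, there are three regimes.

1. **Large gap, $\Delta\ge\epsilon$.** The complexity is $H^3/\epsilon^2$, which is minimax optimal.
2. **Intermediate gap, $\epsilon/H\le\Delta\le\epsilon$.** The complexity is $H^3/(\epsilon\Delta)$, a factor $\epsilon/\Delta$ above the minimax rate.
3. **Small gap, $\Delta\le\epsilon/H$.** The complexity is $H^4/\epsilon^2$, as it is with exact ties.

## 6 Conclusion

We determined the sample complexity of synchronous $Q$-learning as a function of the horizon, the accuracy and the action gap, up to logarithms. Averaging delivers the optimal instance-dependent variance, but no entrywise processing improves the worst-case complexity. Our results leave open the exact logarithmic factors, data-dependent step sizes, and asynchronous sampling.

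# Appendices

## A Proofs of main results

Let $\lambda_{j,t}=\alpha_j\prod_{i=j+1}^t(1-\alpha_i)$ for $j\le t$. These weights satisfy
$$\sum_{j=k}^t\lambda_{j,t}=1-\prod_{j=k}^t(1-\alpha_j)\le1.$$

We use Freedman's inequality [22] in the following form. Suppose that martingale differences are bounded by $b$ in absolute value and their conditional variances sum to at most $v$. Then their sum is at most $\sqrt{2vy}+by$ in absolute value with probability at least $1-2e^{-y}$.

### A.1 Proof of Theorem 4.1

Let $\theta_0$ be the constant of Lemma B.2, and put $c_0=\theta_0/16$, $c_1=c_0/256$ and $c_2=10^{-8}c_0^2$. Define
$$g=\max\Big\{\Delta,\frac H{\sqrt T}\Big\},\qquad N=\min\Big\{\frac H{50},\frac{c_2H^3}{Tg^2},\frac1g\Big\},\qquad q=\frac1N,\qquad \epsilon_0=\frac{c_1Ng}{8}.$$
We have $g^2\le\max\{c^2,1/H\}H^3/T$ and $T\ge H^3$. For $c$ small and $C$ large, it follows that $N\ge8/c_1$ and $H\ge200$. Hence $g\le\epsilon_0\le1/8$ and $q\le1/2$. Since $\beta(T,\Delta)=H^3/(Tg)\le Hg$,
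$$Ng\ge c_2\min\{1,\beta(T,\Delta)\}.\tag{3}$$

**Step 1: The MDPs.** We specify centered rewards in $[-1/2,1/2]$; the actual rewards are larger by $1/2$. Adding a constant to all rewards or to $Q_0$ shifts all entries of $Q_t$ by the same deterministic amount. We may therefore work with centered rewards and $Q_0=0$.

The two MDPs correspond to $\theta\in\{\epsilon_0,2\epsilon_0\}$. In the table, $i$ ranges over $1,\dots,m$, and each $\omega$ is an independent uniform draw from $\{\pm1/4\}$. A state with one action is identified with its pair.

| Pair | Reward | Next state |
|---|---|---|
| $o$ | $0$ | $z$ |
| $(z,0)$ | $\theta-1/2$ | $y$ |
| $(z,i)$ | $0$ | $w_i$ |
| $w_i$ | $0$ | $x_i$ with probability $1/H$, otherwise $w_i$ |
| $(x_i,1)$ | $\omega$ | $\oplus$ or $\ominus$ with probability $q/2$ each, otherwise $x_i$ |
| $(x_i,2)$ | $\omega-g$ | same law as for $(x_i,1)$ |
| $y,\ \oplus,\ \ominus$ | $\frac1{2\gamma H},\ \frac12,\ -\frac12$ | absorbing |

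The Bellman equation gives $V^*(x_i)=V^*(w_i)=Q^*(z,i)=0$, together with $Q^*(x_i,2)=-g$, $Q^*(z,0)=\theta$ and $Q^*(o)=\gamma\theta$. Thus the gap is at least $g\ge\Delta$, and (3) proves part (i).

Let $u_0=0$ and $u_t=(1-\alpha_t/H)u_{t-1}+\alpha_t$. Then
$$u_t=H\Big(1-\prod_{j\le t}(1-\alpha_j/H)\Big),$$
which is nondecreasing. An absorbing state with reward $r$ has iterate $ru_t$, and induction gives $\|Q_t\|\le u_t/2$. Moreover,
$$Q_t(z,0)=\sum_{j\le t}\lambda_{j,t}\Big(\theta-\frac12+\frac{u_{j-1}}{2H}\Big)\le\begin{cases}0,&u_t\le H/2,\\ 2\epsilon_0,&u_t>H/2.\end{cases}\tag{4}$$

In Steps 2 and 3 we fix $i$ and omit it from $w_i$ and $x_i$.

**Step 2: The inferior action often looks better.** Let $\tau_t=\sum_{j\le t}\alpha_j$ and
$$I_t=\{1\le j\le t:\tau_j>\tau_t-1\}.$$
Call $t$ *good* if $\tau_t\ge H/50$ and $|I_t|\le n_0:=100T/H$, and *bad* otherwise. For a nonnegative sequence $f$, write $\|f\|_\alpha=\sum_{t=1}^T\alpha_tf_{t-1}$.

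For each $j$, the sum of $\alpha_{t+1}$ over those $t<T$ with $j\in I_t$ is at most $2$. Hence $\sum_{t<T}\alpha_{t+1}|I_t|\le2T$, and
$$\|\mathbf 1_{\rm bad}\|_\alpha\le\frac H{50}+1+\frac{2T}{n_0}=\frac H{25}+1.\tag{5}$$

Put $Z_t=(Q_t(x,2)-Q_t(x,1))_+$. We claim that
$$p_t:=\mathbb P(Z_t\ge g)\ge c_0\qquad\text{for every good }t.\tag{6}$$

Fix a good $t$ and abbreviate $\lambda_j=\lambda_{j,t}$. We have $Q_t(x,2)-Q_t(x,1)\ge\sum_j\lambda_j\eta_j-g$, where
$$\eta_j=\omega_{j,2}-\omega_{j,1}+\gamma V_{j-1}(S_j(x,2))-\gamma V_{j-1}(S_j(x,1)).$$
Exchanging the samples of the two actions shows that $\eta_j$ is symmetric given the past. The following facts also hold given the past.

- If neither action exits $x$, which has probability at least $1/4$, then $|\eta_j|$ is uniform on $\{0,1/2\}$.
- Some action exits with probability at most $2q$, and always $|\eta_j|\le1/2+u_{j-1}$.
- Only action 2 exits with probability at least $q/2$. Its two destinations give values of $\eta_j$ that differ by $\gamma u_{j-1}$. On this event, $|\eta_j|\ge u_{j-1}/4$ therefore has probability at least $1/2$.

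Let $\mu(v)=\min\{v^2,1\}$. For $h>0$, define
$$k_j(h)=\tfrac1{64}\big[\mu(\lambda_j/h)+q\,\mu(\lambda_ju_{j-1}/h)\big].$$
The three facts above, with $\mu(v+v')\le2\mu(v)+2\mu(v')$, give
$$k_j(h)\le\mathbb E\big[\mu(\lambda_j\eta_j/h)\mid\text{past}\big]\le256\,k_j(h).\tag{7}$$

Since $t$ is good, $\sum_{j\in I_t}\alpha_j\ge1$, so $\sum_{j\in I_t}\lambda_j\ge1/2$. The indices $j\in I_t$ with $\lambda_j\ge1/(4n_0)$ thus have total weight at least $1/4$. Each of them has $\tau_{j-1}\ge H/50-2\ge H/100$, and hence $u_{j-1}\ge H/200$.

Set $h_0=2g/c_0$. Our choice of $c_2$ and the assumption $T\ge H^3$ ensure that
$$h_0^2\le q\,\frac{(H/200)^2}{4n_0}\le q.$$
Each of the indices just described satisfies $64k_j(h_0)\ge\lambda_j$, as three cases show:

- If $\lambda_j\ge h_0$, the first term in the bracket equals $1$.
- If $\lambda_ju_{j-1}<h_0$, the second term equals $q\lambda_j^2u_{j-1}^2/h_0^2\ge\lambda_j$.
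- Otherwise, the bracket equals $\lambda_j^2/h_0^2+q\ge2\lambda_j\sqrt q/h_0\ge\lambda_j$.

Therefore $\sum_jk_j(h_0)\ge1/256\ge\theta_0$. The sum is continuous in $h$ and tends to zero, so it equals $\theta_0$ at some $h\ge h_0$. By (7) and Lemma B.2, $\sum_j\lambda_j\eta_j\ge c_0h\ge2g$ with probability at least $c_0$. This proves (6).

**Step 3: Overestimation accumulates.** Define a mirror run $Q'$ by negating every $\omega$ and exchanging the destinations $\oplus$ and $\ominus$ in every sample from $x$. It has the same law as $Q$.

Let $B_t=\mathbf 1\{S_t(x,1)=x\}$ and $G_t=\mathbf 1\{S_t(w)=x\}$. Starting from zero, define
$$\begin{aligned}
Y^x_t&=(1-\alpha_t)Y^x_{t-1}+\alpha_t\gamma B_t\big(Y^x_{t-1}+\mathbf 1\{Z_{t-1}\ge g\}\big),\\
Y^w_t&=(1-\alpha_t)Y^w_{t-1}+\alpha_t\gamma\big((1-G_t)Y^w_{t-1}+G_tY^x_{t-1}\big),\\
Y^z_t&=(1-\alpha_t)Y^z_{t-1}+\alpha_t\gamma Y^w_{t-1}.
\end{aligned}$$
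When the updates of $Q_t(x,1)$ and $Q'_t(x,1)$ are added, the rewards and exit values cancel. Also $V_t(x)=Q_t(x,1)+Z_t$ and $V'_t(x)\ge Q'_t(x,1)$. Induction, applied at $(x,1)$, then $w$, then $(z,i)$, gives
$$Q_t(z,i)+Q'_t(z,i)\ge gY^z_t\ge0.\tag{8}$$

All three $Y$-processes have $L^2$ norm at most $2N$. For $Y^x$, this follows by induction from $\sqrt{1-q}\,(2N+1)\le2N$. For $Y^w$ and $Y^z$, it follows from convexity and the independence of $G_t$ from the past.

For the means, let
$$r_x=1-\gamma(1-q)\in[q,2q],\qquad r_w=1-\gamma^2\in[1/H,2/H].$$
Take expectations in the three recursions. In terms of the commuting filters of Lemma B.1, and using (6),
$$\mathbb EY^z=\frac{\gamma^3(1-q)}{Hr_wr_x}F_{r_w}F_1F_{r_x}p\ \ge\ \frac{c_0N}{64}F_{r_w}(\mathbf 1-f),$$
where
$$f=\mathbf 1-F_1F_{r_x}\mathbf 1_{\rm good}=(\mathbf 1-F_1\mathbf 1)+F_1(\mathbf 1-F_{r_x}\mathbf 1)+F_1F_{r_x}\mathbf 1_{\rm bad}\ge0.$$
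Lemma B.1 and (5) give $\|f\|_\alpha\le1+N+H/25+1\le H/8$, and so $(F_{r_w}f)_t\le1/4$. In addition, $(F_{r_w}\mathbf 1)_t\ge u_t/H$.

Thus $\mathbb EY^z_t\ge c_1N$ whenever $u_t>H/2$. At such times, the Paley–Zygmund inequality yields
$$\mathbb P(gY^z_t\ge4\epsilon_0)=\mathbb P(Y_t^z\ge c_1N/2)\ge c_1^2/16.\tag{9}$$

**Step 4: The optimal action stays hidden.** The two terms on the left of (8) have the same law. Hence $\mathbb P(Q_t(z,i)\ge0)\ge1/2$ at all times. When $u_t>H/2$, (9) also gives $\mathbb P(Q_t(z,i)\ge2\epsilon_0)\ge c_1^2/32$.

The processes $Q(z,1),\dots,Q(z,m)$ are independent and do not depend on $\theta$. With probability at least $1-Te^{-c_1^2m/32}$, their maximum is therefore at least the right side of (4) at every $t\le T$. On this event, $V_t(z)$ does not depend on $\theta$, and neither does $Q_t(o)$. No other pair leads to $z$, which proves part (ii). $\square$

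**Minibatches.** In Step 2, sum over individual samples, giving weight $\lambda_{j,t}/n_j$ to each sample of step $j$. Replace $|I_t|$ by $\sum_{j\in I_t}n_j$. The proofs of (5)–(7) then apply as written. In Step 3, $B_t$ and $G_t$ become batch frequencies. They lie in $[0,1]$, are independent of the past, and keep their means, which is all that step uses.

### A.2 Proof of Theorem 4.3

Let $n=T/6$ and $e_t=Q_t-Q^*$. All iterates lie in $[0,H]$. Let $\xi_t(s,a)$ be the target in (1) minus its conditional mean, and let $\sigma^2(s,a)=\operatorname{Var}\xi_1^*(s,a)$. Then $|\xi_t|\le H$, and the conditional standard deviation of $\xi_t(s,a)$ is at most $\sigma(s,a)+\|e_{t-1}\|$. For $k\le t$,
$$e_t=(1-\alpha)^{t-k}e_k+\sum_{j=k+1}^t\lambda_{j,t}\xi_j+\gamma\sum_{j=k+1}^t\lambda_{j,t}P(V_{j-1}-V^*).\tag{10}$$

**Step 1: A gap-free bound.** For a large universal $C_0$, put
$$\vartheta=C_0\sqrt{\alpha L},\qquad b=\vartheta H^{3/2},\qquad\rho=1-\frac\alpha{2H},\qquad b_t=2H\rho^t+5b.$$
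Assumption 1 gives $\vartheta\le1/(8H)$, $\alpha\le1/2$ and $\rho^n\le T^{-2}$.

Since $b_{j-1}\le\rho^{-(t-j+1)}b_t$ and $\rho^2\ge1-\alpha$,
$$\sum_{j\le t}\lambda_{j,t}^2(\sigma+b_{j-1})^2\le2\alpha(\sigma+b_t)^2.$$
Apply Freedman's inequality with $y=2L$. With probability at least $1-\delta/2$, for all $t\le T$ and in every entry,
$$\Big|\sum_{j\le t}\lambda_{j,t}\xi_j\mathbf 1\{\|e_{j-1}\|\le b_{j-1}\}\Big|\le\vartheta(\sigma+b_t)+\vartheta^2H\le\frac{b\sigma^2}{H^2}+\frac{2b}H+\vartheta b_t.\tag{11}$$

Let $\Phi$ be as in Lemma B.3. On the event (11), we show by induction that
$$|e_t|\le b\Phi/H^2+2H\rho^t+4b\le b_t.\tag{12}$$
This is clear at $t=0$. If it holds before time $t$, all indicators in (11) equal one. Define
$$\gamma'=\frac{\gamma}{1-1/(2H)}\in\Big[\frac12,\,1-\frac1{2H}\Big].$$
Summing a geometric series gives $\gamma\sum_{j\le t}\lambda_{j,t}\rho^{j-1}=\gamma'(\rho^t-(1-\alpha)^t)$. Now (10), (11) and Lemma B.3 imply
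$$|e_t|\le\frac{b\Phi}{H^2}+(1-2\gamma')H(1-\alpha)^t+2H(\gamma'+\vartheta)\rho^t+\Big(\frac2H+5\vartheta+4\gamma\Big)b,$$
which is at most the bound in (12). Consequently, for $n\le t\le T$,
$$\|e_t\|\le6b\le\min\{\sqrt H,\ CH^2L/\sqrt T\}.\tag{13}$$
This proves the second bound of the theorem. Assume from now on that $\Delta>0$.

**Step 2: An optimal stopping problem.** For $j,t>n$, put
$$\xi'_j=\xi_j\mathbf 1\{\|e_{j-1}\|\le\sqrt H\},\qquad\bar\xi_t=\sum_{j=n+1}^t\lambda_{j,t}\xi'_j.$$
The conditional variance of $\xi'_j(s,a)$ is at most $v(s,a):=2\sigma^2(s,a)+2H$.

Fix $0<\kappa\le1/H$. Define $W_n=0$ and, for $t>n$,
$$W_t(s,a)=\bar\xi_t(s,a)-\kappa v(s,a)+\gamma\sum_{j=n+1}^t\lambda_{j,t}\sum_{s'}P(s'|s,a)\,W_{j-1}(s',\pi^*(s'))_+.$$
Define $W^-$ in the same way with $-\bar\xi$ in place of $\bar\xi$. We claim that, for a universal $C_1$, with probability at least $1-\delta/2$,
$$W_t(s,a),\ W^-_t(s,a)\le C_1\alpha L^2/\kappa\qquad\text{for all }n\le t\le T\text{ and all }(s,a).\tag{14}$$

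Fix $t>n$ and $(s,a)$. Independently of the samples, draw a path $(t_l,s_l,a_l)_{l\ge0}$ starting at $(t,s,a)$. Its time decrements are independent geometric variables on $\{1,2,\dots\}$ with parameter $\alpha$. Its states follow $P$, and its actions after the first follow $\pi^*$. Keep only the points with $t_l>n$, of which there are at most $T$. Let
$$M=\max_k\sum_{l=0}^k\big(\bar\xi_{t_l}(s_l,a_l)-\kappa v(s_l,a_l)\big).$$
Then $M$ equals its first summand plus the positive part of the same maximum for the remaining path. Induction on $t$, Jensen's inequality and $\gamma\le1$ give
$$W_t(s,a)\le\mathbb E_{\rm path}M.\tag{15}$$

The total weight that the path puts on round $j$ is
$$\ell_j=\sum_{l:\,t_l\ge j}\lambda_{j,t_l}=\alpha\sum_{l:\,t_l\ge j}(1-\alpha)^{t_l-j}.$$
Each time strictly between $n$ and $t$ is visited independently with probability $\alpha$. Using $e^x\le1+(e-1)x$ on $[0,1]$, we obtain
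$$\mathbb E e^{\ell_j/\alpha}\le\exp\Big(1+(e-1)\alpha\sum_{i\ge0}(1-\alpha)^i\Big)\le e^3.$$
Take $y=6L$ and $\Lambda=\alpha(3+y)$. Then $\max_j\ell_j\le\Lambda$ except with probability $Te^{-y}$.

Condition on such a path and fix $k$. The noise in the $k$th partial sum equals $\sum_jD_j$, where
$$D_j=\sum_{l\le k:\,t_l\ge j}\lambda_{j,t_l}\xi'_j(s_l,a_l).$$
These are martingale differences bounded by $\Lambda H$. By Cauchy–Schwarz, the conditional variance of $D_j$ is at most
$$\Lambda\sum_{l\le k:\,t_l\ge j}\lambda_{j,t_l}v(s_l,a_l).$$
These bounds are deterministic given the path, and their sum over $j$ is at most $\Lambda\sum_{l\le k}v(s_l,a_l)$. Since $\kappa|D_j|/\Lambda\le1$ and $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\exp\Big(\frac\kappa\Lambda\Big[\sum_jD_j-\kappa\sum_{l\le k}v(s_l,a_l)\Big]\Big)\le1.$$

Put $h=\Lambda y/\kappa\ge1/T$. Markov's inequality and a union bound over $k$ show that $M>h$ has probability at most $2Te^{-y}$, jointly over the path and the samples. Also $M\le TH\le T^2$. By (15),
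$$\mathbb P(W_t(s,a)>2h)\le\mathbb E(M-h)_+/h\le2T^4e^{-y}.$$
The same holds for $W^-$. The total failure probability is at most $4dT^5e^{-6L}\le\delta/2$, which proves (14).

**Step 3: Using the gap.** Let
$$B=\sqrt{H^3L^3/T},\qquad\Delta_1=\min\{\Delta,B\},\qquad\kappa=C_1\alpha L^2/\Delta_1.$$
Then $\kappa H^2\le24C_1B^2/\Delta_1$. If $\kappa>1/H$, the desired bound follows from $\|e_t\|\le H<\kappa H^2$.

Otherwise, work on the events (13) and (14). There $\xi'=\xi$ and $W,W^-\le\Delta_1$. By Lemma B.3, the function $\Psi=2\Phi+2H^2$ satisfies
$$0\le\Psi\le4H^2,\qquad v+\gamma P\max_{a'}\Psi(\cdot,a')\le\Psi.\tag{16}$$
Let $\iota_t=H(1-\alpha/H)^{t-n}$. It solves
$$\iota_t=(1-\alpha)^{t-n}H+\gamma\sum_{j=n+1}^t\lambda_{j,t}\iota_{j-1}.$$

We claim that $e_t\le W_t+\kappa\Psi+\iota_t$ for $t\ge n$. This holds at $t=n$. Suppose that it holds at time $j$. Each action $a'\ne\pi^*(s')$ has gap at least $\Delta\ge W_j(s',a')$, so
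$$\begin{aligned}
V_j(s')-V^*(s')&=\max_{a'}\big\{e_j(s',a')-(V^*(s')-Q^*(s',a'))\big\}\\
&\le W_j(s',\pi^*(s'))_++\kappa\max_{a'}\Psi(s',a')+\iota_j.
\end{aligned}$$
Substituting this into (10) with $k=n$, and using (16) and the definition of $W$, completes the induction.

Since $V^*(s')-V_j(s')\le-e_j(s',\pi^*(s'))$, the same induction gives $-e_t\le W^-_t+\kappa\Psi+\iota_t$. For $t\ge2n$, we conclude that
$$\|e_t\|\le\Delta_1+4\kappa H^2+HT^{-4}\le C(B+B^2/\Delta).\qquad\square$$

### A.3 Proof of Theorem 4.4

Keep the notation above, and let $C_2\ge1$ be the constant in Theorem 4.3. If $\Delta\le5C_2B$, then $B\le5C_2B^2/\Delta$, and the result follows by averaging the bound of that theorem.

Suppose that $\Delta>5C_2B$. As in [13], we use the uniform bound on the iterates both to linearize the recursion and to truncate its noise. On the event of Theorem 4.3, $\|e_t\|\le2C_2B<\Delta/2$ for $t\ge2n$. The greedy policy is then $\pi^*$, and for $t>2n$,
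$$e_t=Ue_{t-1}+\alpha(\xi^*_t+\zeta_t),\qquad U=I-\alpha A,$$
where $\zeta_t=(\xi_t-\xi^*_t)\mathbf 1\{\|e_{t-1}\|\le2C_2B\}$. The $\zeta_t$ are martingale differences bounded by $4C_2B$. The matrices $U$ and $A^{-1}$ are nonnegative, with row sums $1-\alpha/H$ and $H$.

Summing the recursion gives
$$\bar Q_T-Q^*=\frac2T\sum_{t=3n+1}^TU^{t-2n}e_{2n}+\sum_{j=2n+1}^T\Gamma_jA^{-1}(\xi^*_j+\zeta_j),$$
where
$$\Gamma_j=\frac2T\big(U^{(3n+1-j)_+}-U^{T+1-j}\big).$$
The first sum has norm at most $HT^{-4}$. Each $\Gamma_j$ is deterministic, with absolute row sums at most $4/T$.

By Minkowski's inequality, each entry of $\Gamma_jA^{-1}\xi_j^*$ has variance at most $16\nu^2/T^2$. It is also bounded by $4H^2/T$. Each entry of $\Gamma_jA^{-1}\zeta_j$ is bounded by $16C_2HB/T$.

Apply Freedman's inequality to both martingales with $y=\log(4d/\delta)\le L$. Outside an additional event of probability $\delta$,
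$$\|\bar Q_T-Q^*\|\le C\nu\sqrt{y/T}+CH^{5/2}L^2/T.$$
Finally, $H^{5/2}L^2/T$ is at most $H^3L^3/(T\Delta)$ because $\Delta\le1$. It is at most $H^2L/\sqrt T$ because $T\ge HL^2$. $\square$

### A.4 Proof of Theorem 5.1

For the upper bound, take $\delta=1/8$, and let $T$ be the first multiple of $6$ above $C\mathcal T\log^3(dH/\epsilon)$. For large $C$, Assumption 1 holds. The bounds of Theorems 4.3 and 4.4 are then at most $\epsilon$, since $\nu^2\le H^3$.

For the lower bound, suppose that $T$ rounds suffice. We first use the standard two-point example, as in [2]. A single-action state has reward $1$ and returns to itself with probability $p$. Otherwise it moves to an absorbing state with reward $0$. The gap condition is vacuous.

For $p\in\{\gamma,\gamma+20\epsilon/H^2\}$, the values $1/(1-\gamma p)$ differ by more than $2\epsilon$. The Kullback–Leibler divergence per round is at most $800\epsilon^2/H^3$. Success on both MDPs forces total variation distance at least $1/2$, so Pinsker's inequality gives
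$$T\ge\frac{H^3}{1600\,\epsilon^2}\ge H^3.\tag{17}$$

Let $c$ be the constant of Theorem 4.1. If $\Delta>c\sqrt{H^3/T}$, then $T>c^2H^3/\Delta^2$. Taking the geometric mean with (17) yields $T\ge cH^3/(40\epsilon\Delta)$.

Otherwise, we may assume $T\le\mathcal T$, so that the MDPs of Corollary 4.2 have at most $C\log(H/\epsilon)\le d$ pairs. That corollary forces $\epsilon\ge\frac c2\min\{1,\beta(T,\Delta)\}$. For $\epsilon<c/2$, this gives
$$T\gtrsim\min\{H^4/\epsilon^2,\ H^3/(\epsilon\Delta)\}.$$
In both cases, combining with (17) proves $T\gtrsim\mathcal T$. $\square$

## B Technical lemmas

**Lemma B.1.** *For $r\in(0,1]$ and a sequence $f=(f_0,\dots,f_T)$, define $F_rf=y$ by $y_0=0$ and*
$$y_t=(1-r\alpha_t)y_{t-1}+r\alpha_tf_{t-1}.$$
*The operators $F_r$ commute and preserve nonnegativity, and $(F_r\mathbf 1)_t=1-\prod_{j\le t}(1-r\alpha_j)$. For $f\ge0$,*
$$\|F_rf\|_\alpha\le\|f\|_\alpha,\qquad(F_rf)_t\le r\|f\|_\alpha,\qquad\|\mathbf 1-F_r\mathbf 1\|_\alpha\le1/r.$$

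*Proof.* Nonnegativity and the product formula follow directly from the recursion. Let $(Kf)_t=\sum_{j\le t}\alpha_jf_{j-1}$. The recursion says that $y=rK(f-y)$. Since $K$ is nilpotent, $F_r=(I+rK)^{-1}rK$, and these operators commute.

For $f\ge0$, we have $0\le y_T=r(\|f\|_\alpha-\|y\|_\alpha)$ and $y_t\le r(Kf)_t\le r\|f\|_\alpha$. For $f=\mathbf 1$, we have $r\|\mathbf 1-y\|_\alpha=y_T\le1$. $\square$

**Lemma B.2.** *Let $\mu(v)=\min\{v^2,1\}$. There is a universal $\theta_0\in(0,1/256]$ with the following property. Let $D_1,\dots,D_t$ be adapted and conditionally symmetric. Suppose that*
$$k_j\le\mathbb E[\mu(D_j)\mid\mathcal F_{j-1}]\le256k_j$$
*for deterministic $k_j$ with $\sum_jk_j=\theta_0$. Then $\mathbb P(\sum_jD_j\ge\theta_0/16)\ge\theta_0/16$.*

*Proof.* Let $M_j=D_1+\dots+D_j$. For $\phi\in\{\tanh^2,\ \tanh+\tanh^2\}$, put
$$S_\phi(x,v)=\tfrac12\big(\phi(x+v)+\phi(x-v)\big)-\phi(x).$$
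Both choices of $\phi$ are bounded and have three bounded derivatives. Hence $|S_\phi|$ and $|\partial_xS_\phi|$ are at most $C\mu(v)$, and
$$|S_\phi(x,v)-S_\phi(0,v)|\le C\mu(v)\sqrt{\mu(x)}.$$
Conditional symmetry gives $\mathbb E\phi(M_k)=\sum_{j\le k}\mathbb ES_\phi(M_{j-1},D_j)$.

First take $\phi=\tanh^2\ge\mu/2$. This shows that $\mathbb E\mu(M_k)\le C\theta_0$ for all $k$.

Next take $\phi=\tanh+\tanh^2$, for which $S_\phi(0,v)=\tanh^2v\ge\mu(v)/2$. Then
$$\mathbb E\phi(M_t)\ge\frac{\theta_0}2-C\sum_jk_j\,\mathbb E\sqrt{\mu(M_{j-1})}\ge\frac{\theta_0}2-C\theta_0^{3/2}\ge\frac{\theta_0}4$$
for small enough $\theta_0$. This $\phi$ satisfies $\phi(x)\le2\min\{x_+,1\}$. Therefore $\theta_0/4\le\theta_0/8+2\,\mathbb P(M_t\ge\theta_0/16)$. $\square$

The last lemma is a potential-function form of the total variance bounds used in [2, 3].

**Lemma B.3.** *Let $\sigma^2=\operatorname{Var}\xi_1^*$ and $\Phi=2HQ^*-(Q^*)^2$, entrywise. Then $0\le\Phi\le H^2$ and*
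$$\sigma^2(s,a)+\gamma\sum_{s'}P(s'|s,a)\max_{a'}\Phi(s',a')\le\Phi(s,a).$$
*In particular, $\nu^2\le H^3$.*

*Proof.* The function $\phi(x)=2Hx-x^2$ is increasing and concave on $[0,H]$, with $\phi(0)=0$. Hence $0\le\Phi\le H^2$ and $\max_{a'}\Phi(s',a')=\phi(V^*(s'))$.

The target $Y=R_1(s,a)+\gamma V^*(S_1(s,a))$ lies in $[0,H]$. It has mean $Q^*(s,a)$ and variance $\sigma^2(s,a)$. Thus
$$\Phi(s,a)-\sigma^2(s,a)=\mathbb E\phi(Y)\ge\mathbb E\phi\big(\gamma V^*(S_1(s,a))\big)\ge\gamma\,\mathbb E\phi\big(V^*(S_1(s,a))\big).$$
This proves the displayed inequality, which can also be written as $\sigma^2\le A\Phi$. Since $A^{-1}$ is nonnegative with row sums $H$, Cauchy–Schwarz gives, entrywise,
$$\operatorname{Var}(A^{-1}\xi_1^*)\le HA^{-1}\sigma^2\le H\Phi\le H^3.\qquad\square$$
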